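# Policy-Oriented Binary Classification with Many Features: Minimax Rates for the Best Split and the Best Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent Probability Classification (LPC) asks for a shallow decision tree that targets the people whose probability of a binary event exceeds a threshold. Existing theory covers one split on one feature. We determine how well LPC can be solved with $d\ge2$ uniformly distributed features and any fixed depth. CART, its distilled version and their threshold-aware refinements can all miss the best split even with infinite data, because that split is a median of crossing points. Suppose the latent probability is $\beta$-Hölder, $\beta>1$, and strictly monotone in $p\ge1$ features. Up to logarithmic factors, the minimax excess misclassification rate over the best tree is then $n^{-r}$, where
$$r=\min\Big\{\frac{\beta}{2\beta+1},\ \frac{4\beta-2}{4\beta+d+1},\ \frac{\beta\min(\beta,p)}{2\beta+d}\Big\}.$$
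We also find the minimax rate for locating the best final split. Both rates are attained by correcting a teacher model with products of local residual averages. With two monotone features, the tree's excess error is polynomially smaller than the teacher's error. With one, no method achieves such a gain.

## 1 Introduction

A screening or assistance program often aims at the people whose probability $\eta(X)=\mathbb P(Y=1\mid X)$ of an adverse event exceeds a threshold $c$. It has to describe them by a few binary splits. Wang, Jiao and Wang (2025) call this problem Latent Probability Classification (LPC). They show that the split chosen by CART, or by CART distilled from a teacher model (KD-CART), can be strictly dominated. They propose three threshold-aware criteria for the final split, called MDFS, PFS and wEFS.

Their theorems concern one split and one feature. Their simulations use several features and deeper trees, and score a tree by the share of people it places on the wrong side of $c$. This paper gives the statistical limits for that score. A second feature already changes the problem.

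**A toy example**: Let $(X_1,X_2)$ be uniform on the unit square, let $c=\frac12$, and let
$$\eta_\pm(x)=\tfrac12+\tfrac13\big\{x_1-\tfrac12\pm(x_2^3-\tfrac14)\big\}.$$
The policymaker targets $\{X_1>s\}$. In both models $\mathbb P(Y=1\mid X_1)=\frac12+\frac13(X_1-\frac12)$, so CART and MDFS split at $\frac12$. Under $\eta_+$, however, a person should be targeted when $x_1>\frac34-x_2^3$. The split with the fewest mistakes is the median of this crossing point, which is $\frac58$. Under $\eta_-$ it is $\frac38$. Node means cannot tell the two models apart.

**The cost of knowledge distillation**: One remedy is to train a teacher $\hat\eta$ and fit the tree to the labels $\mathbb 1\{\hat\eta>c\}$. For a $\beta$-Hölder $\eta$, this passes the teacher's error, about $n^{-\beta/(2\beta+d)}$, on to the tree. A shallow tree has only a few parameters, so we ask whether it must pay that price. The answer depends on the number $p$ of features in which $\eta$ is monotone. The teacher's error can be raised to the power $\min(\beta,p)$, subject to two further limits, and no method does better beyond logarithms.

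**Summary of contributions**: Section 3 formulates LPC with many features. Section 4 identifies the best final split and gives matching upper and lower bounds for learning it and for learning the best tree. The bounds cover every $\beta>1$, every $d\ge2$, every $1\le p\le d$ and every fixed depth. Section 5 describes the estimator. All proofs are in Appendix A.

## 2 Related literature

**Policy targeting**: Kitagawa and Tetenov (2018) and Athey and Wager (2021) obtain regret $n^{-1/2}$ for objectives that are linear in a regression function. The LPC objective depends on the sign of $\eta-c$. Ben-Michael, Imai and Jiang (2022) study objectives that contain such a sign, and bound regret through the error of an intermediate classifier. Audibert and Tsybakov (2007) study unrestricted plug-in classifiers. We give minimax rates for the restricted policy itself.

**Integrals over level sets**: The closest work is Chen and Gao (2026); see also Qiao (2021), Chen, Chen and Gao (2025) and Munch and Gerds (2026). Chen and Gao prove the lower bound $n^{-\beta/(2\beta+d-m)}$ for integrals determined by an $m$-dimensional surface. For integrals over upper level sets, they attain it under additional smoothness conditions. The first term in each of our exponents is their rate. We treat all $\beta>1$, where two other terms can bind, and we allow the level set to meet the edges and corners of the leaves. Our lower bounds concern choosing a policy, which could in principle be easier than evaluating one.

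**Knowledge distillation**: Dao et al. (2021) treat the teacher as a nuisance estimate and correct the student's loss to first order with the original labels. We also reuse the labels, but our loss is discontinuous in the teacher and we need corrections of higher order.

## 3 Preliminaries: LPC with many features

We observe $n$ i.i.d. pairs $(X_i,Y_i)$ with $X_i\sim\mathrm{Unif}[0,1]^d$, $d\ge2$, and $Y_i\mid X_i\sim\mathrm{Bernoulli}(\eta(X_i))$. The threshold $c\in(0,1)$ is fixed. Let $\Pi_D$ be the class of axis-parallel trees of depth at most $D$ whose leaves are labeled 0 or 1. The misclassification rate and the regret of $\pi\in\Pi_D$ are
$$R(\pi)=\mathbb P\big(\pi(X)\ne\mathbb 1\{\eta(X)>c\}\big),\qquad \mathrm{Reg}_D(\pi)=R(\pi)-\inf_{\pi'\in\Pi_D}R(\pi').$$

Regret quantifies the notion of dominance in Wang, Jiao and Wang (2025). If $\pi'\in\Pi_D$ is correct wherever $\pi$ is, then it corrects a share of at most $\mathrm{Reg}_D(\pi)$ of the population.

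We also study a single final split. The node is rescaled to the unit cube, the splitting feature is $X_1$, and $R(s)$ denotes the misclassification rate of $\mathbb 1\{x_1>s\}$.

Call a split rule *mean-based* if its population version depends on $\eta$ only through $\mathbb P(Y=1\mid X_1)$. CART, MDFS, PFS and wEFS are mean-based. So are their distilled versions with a perfect teacher, since averaging $\eta$ over a node gives the node mean.

**Proposition 3.1.** *For one of the two models in the toy example, any given mean-based rule is at distance at least $\frac18$ from the minimizer of $R(s)$.*

## 4 The best split and the best tree

### 4.1 Identification and minimax rates

Let $\beta>1$, $\bar\beta=\lceil\beta\rceil-1$, $1\le p\le d$ and $0<\kappa\le L$.

**Assumption 4.1** (Smoothness and $p$ monotone features). *The function $\eta:[0,1]^d\to[0,1]$ has partial derivatives of orders $1,\dots,\bar\beta$ bounded by $L$. Those of order $\bar\beta$ are $(\beta-\bar\beta)$-Hölder with constant $L$. Moreover, $\partial_j\eta\ge\kappa$ for $j=1,\dots,p$.*

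Let $\mathcal H$ be the class of such functions. Write $x=(x_1,z)$ and $X=(X_1,Z)$, and define
$$\zeta(z)=\inf\{t\in[0,1]:\eta(t,z)>c\}\wedge1,\qquad H(s)=\mathbb P(\eta(s,Z)>c).$$
Thus $\zeta(z)$ is the point where $\eta(\cdot,z)$ crosses the threshold.

**Theorem 4.2** (Identification). *Under Assumption 4.1, $R(s)=\mathbb E|s-\zeta(Z)|$. Its unique minimizer $s^*$ is the median of $\zeta(Z)$. For every $s\in[0,1]$,*
$$\big(H(s)-\tfrac12\big)\operatorname{sign}(s-s^*)\ \ge\ \frac{\kappa}{6dL}\,|s-s^*|.\tag{1}$$

If $\eta$ depends on $x_1$ alone, then $\zeta$ is constant. An interior $s^*$ is then the intersection point that MDFS identifies.

For $\nu\in\{0,1\}$, put $\gamma_\nu=\min\{\beta,\max(p-\nu,1)\}$ and
$$r_\nu=\min\Big\{\frac{\beta}{2\beta+1+\nu},\ \frac{4\beta-2}{4\beta+d+1+\nu},\ \frac{\beta\gamma_\nu}{2\beta+d}\Big\}.\tag{2}$$
In the next two theorems, the infimum is over all procedures based on the sample and $n$ is sufficiently large. The constant $C$ depends only on $\beta,d,L,\kappa,c$.

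**Theorem 4.3** (Best tree). *For every $D\ge1$,*
$$\inf_{\hat\pi\in\Pi_D}\sup_{\eta\in\mathcal H}\mathbb E\,\mathrm{Reg}_D(\hat\pi)\ \le\ 2^D\,n^{-r_0}(\log n)^C.$$
*There is $\kappa_0=\kappa_0(\beta,d,L,c,D)>0$ such that, for $\kappa\le\kappa_0$, the left side is at least $n^{-r_0}(\log n)^{-C}$.*

**Theorem 4.4** (Best final split). *We have*
$$\inf_{\hat s}\sup_{\eta\in\mathcal H}\mathbb E|\hat s-s^*|\ \le\ n^{-r_1}(\log n)^C.$$
*There is $\kappa_0=\kappa_0(\beta,d,L,c)>0$ such that, for $\kappa\le\kappa_0$, the left side is at least $n^{-r_1}(\log n)^{-C}$.*

Each term in (2) has its own source.

- The first is the cost of averaging the teacher's error along the boundary $\{\eta=c\}$.
- The second comes from ripples in $\eta$ that are too fine to detect. They average to zero, yet they move the boundary at second order.
- The third arises because each piece of the boundary can be located only up to the teacher's error. The share of people above the threshold has, in the worst case, only $\gamma_\nu$ derivatives with respect to that location. The roughness of $\eta$ allows at most $\beta$ derivatives. A corner of a leaf allows at most $p$, since shifting the boundary by $u$ can cut off a simplex of volume of order $u_+^p$.

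For the final split, the relevant share is measured on a slice $\{x_1=s\}$. This removes one dimension and one monotone feature, which explains the index $\nu=1$.

### 4.2 Plausibility of Assumption 4.1

**Monotone features**: Monotonicity in $x_j$ gives at most one intersection with $c$ along each line in that direction. This is a many-feature form of the unique intersection condition. In diabetes screening, glucose and body mass index are natural candidates. The other $d-p$ features may enter in any smooth way, and a decreasing feature can be reflected.

**Uniform $X$**: With many features, this is a real restriction. The upper bound in Theorem 4.3 also holds for any known, smooth, positive density $f$. In the proof, multiply the weights $\chi_i$ by $f$ and divide each residual by $f$ at its sample point. We do not treat an unknown density.

### 4.3 Policy significance

The table compares the exponents. A larger exponent means a faster rate.

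| $d$ | $\beta$ | $p$ | teacher, $\beta/(2\beta+d)$ | best tree, $r_0$ | best split, $r_1$ |
|---|---|---|---|---|---|
| 8 | 2 | 1 | 1/6 | 1/6 | 1/6 |
| 8 | 2 | 2 | 1/6 | 1/3 | 1/6 |
| 8 | 2 | 3 | 1/6 | 1/3 | 1/3 |
| 8 | 3 | 3 | 3/14 | 3/7 | 3/8 |
| 12 | 3 | 3 | 1/6 | 2/5 | 1/3 |

**Remark 4.5.** The tree improves polynomially on the teacher's rate exactly when $p\ge2$. The split does so exactly when $p\ge3$. In the first two rows, a second monotone feature lowers the sample size needed for regret $\varepsilon$ from about $\varepsilon^{-6}$ to about $\varepsilon^{-3}$.

**Remark 4.6.** The dimension-free exponent $r_0=\beta/(2\beta+1)$ holds exactly when
$$d\le\min\{4\beta-1-2/\beta,\ \gamma_0(2\beta+1)-2\beta\}.$$

A student that relies only on a teacher and its accuracy guarantee cannot obtain these gains.

**Proposition 4.7.** *Let $\kappa\le\kappa_0$ as in Theorem 4.3. There is $c_1>0$ with the following property. For every small $\sigma>0$ and every map $T:\mathcal H\to\Pi_D$, there are $\eta,\hat\eta\in\mathcal H$ such that $\|\hat\eta-\eta\|_\infty\le\sigma$ and, under $\eta$, $\mathrm{Reg}_D(T(\hat\eta))\ge c_1\sigma$.*

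## 5 Corrected knowledge distillation

Let $\mathcal B_0$ be the set of boxes with endpoints on the grid $\{0,\frac1n,\dots,1\}$. Let $\mathcal B_1$ be the set of slices $\{s\}\times[0,1]^{d-1}$ with $s$ on that grid. For $B\in\mathcal B_\nu$, let $\Psi(B)$ be the $(d-\nu)$-dimensional volume of $B\cap\{\eta>c\}$. The value of $\Psi$ on a slice is $H(s)$. For a tree with grid thresholds,
$$R(\pi)=\sum_{\text{leaves }B\text{ labeled }0}\Psi(B)+\sum_{\text{leaves }B\text{ labeled }1}\big(|B|-\Psi(B)\big).\tag{3}$$

**The teacher**: Put
$$A=2\beta+d,\qquad m=d-1-\nu,\qquad \bar h=(\log n/n)^{1/A},\qquad\sigma=\bar h^\beta.$$
On half of the sample, train any teacher such that, uniformly over $\mathcal H$,
$$\|\hat\eta-\eta\|_\infty\le C\sigma\quad\text{with probability at least }1-1/n.\tag{4}$$
This is the usual uniform rate (Stone, 1982). By Bernstein's inequality, it is attained by the piecewise polynomial projection estimator on cubes of side about $\bar h$. Replacing $\hat\eta$ by the nearest member of a finite $\sigma$-net of $\mathcal H$, we may assume $\hat\eta\in\mathcal H$.

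**The correction**: We expand $\Psi(B)$ around the teacher's boundary. Each term integrates a product of $k$ derivatives of $\eta-\hat\eta$ along that boundary. We decompose each factor over dyadic bandwidths between $\sigma$ and $\bar h$, and estimate the factors from residuals $Y-\hat\eta(X)$ on separate folds of the second half. The piece with bandwidths $h_1,\dots,h_k$ is kept if
$$V:=\big(\min_i h_i\big)^m\prod_{i=1}^k(\bar h/h_i)^A\le1,\tag{5}$$
and is dropped otherwise. The median of $O(\log n)$ independent repetitions is the estimate $\hat\Psi(B)$. Appendix A.2 gives the full construction.

**Proposition 5.1.** *If $p-\nu\ge2$, then for every $\eta\in\mathcal H$, with probability at least $1-2/n$,*
$$\max_{B\in\mathcal B_\nu}|\hat\Psi(B)-\Psi(B)|\le n^{-r_\nu}(\log n)^C.$$

**The student**: The tree $\hat\pi$ minimizes (3), with $\hat\Psi$ in place of $\Psi$, over trees in $\Pi_D$ with grid thresholds. The split $\hat s$ is the first grid point where the estimate of $H$ is at least $\frac12$, or 1 if there is none. When $p-\nu\le1$, no correction is needed and we use the teacher's own best grid tree or best split.

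## 6 Further literature and conclusion

**Functional estimation**: Our proofs adapt three established ideas. Expansion around a pilot estimate, and the elbow caused by its quadratic term, go back to Bickel and Ritov (1988) and Birgé and Massart (1995). Selecting which combinations of resolutions to estimate appears in Kerkyacharian and Picard (1996) and Robins et al. (2008). Lower bounds from priors with matching moments follow Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

**Conclusion**: With many features, the best LPC split is a median, and (2) gives the cost of learning it or a whole tree. The rates are worst-case and are sharp only up to logarithms. The estimator takes $\beta$ and the monotone features as known, and we make no claim about its running time or its performance in small samples.

## A Mathematical appendix

Throughout, $n$ is large, $p'=p-\nu$, and sets are identified up to null sets. We often use one elementary fact. If two functions on $[0,1]$ have slope at least $\kappa$ and differ by at most $e$, then their crossing points, defined as $\zeta$ is, differ by at most $e/\kappa$.

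### A.1 Identification

**Proof for Theorem 4.2.** For fixed $z$, the rule $\mathbb 1\{x_1>s\}$ errs exactly between $s$ and $\zeta(z)$. Hence $R(s)=\mathbb E|s-\zeta(Z)|$, whose minimizers are the medians of $\zeta(Z)$.

Let $s^*$ be a median and let $E=\{\zeta\le s^*\}$, so that $|E|\ge\frac12$. For $t\in(0,1]$, put $\epsilon=t\kappa/(2dL)$. The function $\zeta$ is $(dL/\kappa)$-Lipschitz in the sup norm. So $\zeta<s^*+t$ on the set $(1-\epsilon)E+\epsilon[0,1]^{d-1}$. By the Brunn–Minkowski inequality,
$$\mathbb P(\zeta(Z)<s^*+t)\ge|E|^{1-\epsilon}\ge2^{\epsilon-1}\ge\tfrac12+\tfrac\epsilon3.$$
In the same way, $\mathbb P(\zeta(Z)>s^*-t)\ge\frac12+\frac\epsilon3$. The median is therefore unique. Inequality (1) follows from $\mathbb P(\zeta(Z)<s)\le H(s)\le\mathbb P(\zeta(Z)\le s)$. ∎

**Proof for Proposition 3.1.** The rule returns the same split in both models. By Theorem 4.2, the two minimizers are $\frac58$ and $\frac38$. ∎

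### A.2 Upper bounds

The following lemma explains the rule (5). Define
$$e_k=\frac{kA\,\{k(\beta-1)+1\}}{kA-m},\qquad e=\min(e_1,e_2,\beta^2).$$
Then $e_1/A$ and $e_2/A$ are the first two terms in (2).

**Lemma A.1.** *Let $m\ge1$, $h_1,\dots,h_k\in[\sigma,\bar h]$, $h_*=\min_ih_i$ and $S=h_*^{1-k}\prod_ih_i^\beta$. Then $S\min(1,V)^{1/2}\le\bar h^{e}$.*

*Proof.* Write $h_i=\bar h^{y_i}$ with $y=y_1=\max_iy_i$, and put $\xi=\sum_{i\ge2}(y_i-1)$. The point $(y,\xi)$ lies in the triangle
$$1\le y\le\beta,\qquad 0\le\xi\le(k-1)(y-1).$$
We have $S=\bar h^E$ and $V=\bar h^v$, where
$$E=\beta y+\beta\xi+(k-1)(\beta-y),\qquad v=my-A(y-1+\xi).$$
We must show that $E+v_+/2\ge e$. If $y=\beta$, then $E\ge\beta^2$.

If $v>0$, increase $y$ with $\xi$ fixed until $v=0$ or $y=\beta$. The point stays in the triangle. Also $E+v/2$ decreases, since its derivative in $y$ is $-(k-1)-(d-m)/2$. So it suffices to prove $E\ge e$ on the part of the triangle where $v\le0$.

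Since $E$ is affine, we check the vertices of this polygon. The point $(1,0)$ is excluded, because $v=m>0$ there. So a vertex with $y<\beta$ satisfies $v=0$ and lies on one of two sides.

- On the side $\xi=0$, we get $y=A/(A-m)$ and $E\ge\beta y=e_1$.
- On the side $\xi=(k-1)(y-1)$, we get $y=kA/(kA-m)$ and $E=e_k$.

It remains to show that $e_k\ge e$ for $k\ge3$. If $\beta\le2$, then $e_k\ge3\beta-2\ge\beta^2$. If $\beta>2$, then, using $m<A$,
$$\frac{e_k}{e_2}=\frac{k(2A-m)}{2(kA-m)}\cdot\frac{k(\beta-1)+1}{2\beta-1}\ge\frac{k}{2(k-1)}\cdot\frac{k+1}{3}\ge1.\qquad∎$$

**Proof for Proposition 5.1.** Here $p'\ge2$ and $m\ge p'-1\ge1$. Condition on a teacher satisfying (4), and fix $B\in\mathcal B_\nu$. All constants are uniform in $B$.

**Step 1: splitting the box.** Let $J$ be the set of the $p'$ monotone features that are not fixed in $B$. The indicator of an interval in $[0,1]$ is a signed sum of at most four indicators of intervals of length at least $\frac12$. We may therefore assume that the sides $[a_i,b_i]$ of $B$, for $i\in J$, have length at least $\frac12$.

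Put $\psi_i=(x_i-a_i)(b_i-x_i)$ and
$$\chi_i=\mathbb 1_B\,\frac{(\psi_i)_+^{p'}}{\sum_{l\in J}(\psi_l)_+^{p'}},\qquad i\in J.$$
These weights sum to $\mathbb 1_B$. So it suffices to estimate $\Psi_i=\int\chi_i\mathbb 1\{\eta>c\}$ for each $i$.

Fix $i$ and write $t=x_i$. Let $z$ collect the other $m$ free coordinates, which range over a box $B'$. Put
$$g(z)=\Big(\sum_{l\in J\setminus\{i\}}\psi_l^{p'}\Big)^{1/p'}.$$
Up to constant factors, $g$ is the distance from $(x_l)_{l\in J\setminus\{i\}}\in\mathbb R^{p'-1}$ to the nearest vertex of $\prod_{l\in J\setminus\{i\}}[a_l,b_l]$. Hence, for $1\le q\le p'-1$,
$$\int_{B'}g^{1-q}\le C,\qquad\sup_z\int_{B'\cap\{\|z'-z\|_\infty\le h\}}g(z')^{1-q}dz'\le Ch^{m+1-q}.\tag{6}$$

For almost every $z\in B'$ and all real $t$, we have $\chi_i=\omega(\psi_i(t)/g(z))$, where $\omega(u)=u_+^{p'}/(1+u_+^{p'})$. The function $\omega$ has $p'-1$ bounded continuous derivatives. Thus $\Phi(s,z)=\int_s^\infty\chi_i(t,z)\,dt$ satisfies
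$$|\partial_s^q\Phi(s,z)|\le Cg(z)^{1-q},\qquad1\le q\le p',\tag{7}$$
and these derivatives vanish for $s\notin(0,1)$.

In this proof, $\zeta(z)$ and $\hat\zeta(z)$ denote the crossing points of $\eta$ and $\hat\eta$ in the direction $t$. Then $|\zeta-\hat\zeta|\le C\sigma$ and $\Psi_i=\int_{B'}\Phi(\zeta(z),z)\,dz$.

**Step 2: kernels.** Let $\hat x=\hat x(z)$ be the point with coordinates $(\hat\zeta(z),z)$, together with the fixed coordinate if $\nu=1$. For $0\le j\le\bar\beta$, put
$$\delta_j(z)=\partial_t^j(\eta-\hat\eta)(\hat x)/j!.$$

For $h\le\frac12$, take a cube of side $h$ inside $[0,1]^d$ with a vertex at $\hat x$. Project onto polynomials of degree at most $\bar\beta$ in $L^2$ of this cube, and apply $\partial_t^j/j!$ at $\hat x$. This operation is integration against a kernel $K_{j,h}(z,\cdot)$ that is supported on the cube and bounded by $Ch^{-d-j}$.

Let $\bar\delta_{j,h}(z)=\int K_{j,h}(z,\cdot)(\eta-\hat\eta)$. Taylor's theorem and (4) give
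$$|\bar\delta_{j,h}-\delta_j|\le Ch^{\beta-j},\qquad|\bar\delta_{j,\bar h}|\le C\bar h^{\beta-j},\qquad|\delta_j|\le C\bar h^{\beta-j}.\tag{8}$$

**Step 3: expanding the crossing point.** Suppose that $\hat\zeta(z)\in(0,1)$, so that $\hat\eta(\hat x)=c$. Put $\alpha_j=\partial_t^j\hat\eta(\hat x)/j!$, and note that $\alpha_1\ge\kappa$. The Taylor polynomial of $\eta-c$ at $\hat x$ in the direction $t$ is
$$P(u)=\delta_0+\sum_{j=1}^{\bar\beta}(\alpha_j+\delta_j)u^j.$$
By Rouché's theorem, $P$ has exactly one root $u_*$ in a fixed small disc around 0 whenever $(\delta_0,\dots,\delta_{\bar\beta})$ lies in a fixed small polydisc. This root is bounded and analytic on the polydisc. At the actual values of the $\delta_j$, it is real and $|u_*|\le C\sigma$.

Near 0 we have $P'\ge\kappa/2$, and $P(u)$ approximates $\eta-c$ within $C|u|^\beta$. Therefore $\hat\zeta+u_*$, clipped to $[0,1]$, is within $C\sigma^\beta$ of $\zeta$. Clipping does not change $\Phi$, which is 1-Lipschitz. So
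$$\Phi(\zeta,z)=\Phi(\hat\zeta+u_*,z)+O(\sigma^\beta).$$
If $\hat\zeta(z)\in\{0,1\}$, set $u_*=\zeta-\hat\zeta$, and the same formula holds.

Expand $\Phi$ around $\hat\zeta$ to order $p'-1$. By (7) for $q=p'-1$ and $q=p'$, the remainder is at most $C\sigma^{p'-1}g^{2-p'}\min(1,\sigma/g)$. In polar coordinates on $\mathbb R^{p'-1}$, its integral is $O(\sigma^{p'}\log n)$. Thus
$$\Psi_i=\int\Phi(\hat\zeta,z)\,dz+\sum_{q=1}^{p'-1}\int\frac{\partial_s^q\Phi(\hat\zeta,z)}{q!}\,u_*^q\,dz+O(\sigma^\beta+\sigma^{p'}\log n).\tag{9}$$
The first integral is known. Only points with $\hat\zeta(z)\in(0,1)$ contribute to the sum.

Give $\delta_j$ the weight $1-j$, and give a monomial the sum of the weights of its factors. The identity
$$u_*=-\alpha_1^{-1}\Big(\sum_{j\ge0}\delta_ju_*^j+\sum_{j\ge2}\alpha_ju_*^j\Big)$$
shows, by induction on the degree, that every monomial in the power series of $u_*$ has weight at least 1. So every monomial of $u_*^q$ has weight at least $q$.

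Truncate these series at a fixed degree $k_0\ge\beta^2/(\beta-\bar\beta)$. By (8) and Cauchy's estimates, the truncation error is $O(\sigma^\beta)$. By (6) and (7), it remains of this order after integration. The sum in (9) becomes a bounded number of terms
$$T=\int w(z)\prod_{l=1}^k\delta_{j_l}(z)\,dz,\qquad|w|\le Cg^{1-q},\qquad\sum_lj_l\le k-q.\tag{10}$$
Here $k\le k_0$, $1\le q\le p'-1$, and $w$ is known from the teacher.

**Step 4: estimating one term.** Let $\mathcal S=\{\bar h,\bar h/2,\bar h/4,\dots\}\cap[\sigma,\bar h]$. Put $\delta_{j,\bar h}=\bar\delta_{j,\bar h}$, and put $\delta_{j,h}=\bar\delta_{j,h}-\bar\delta_{j,2h}$ for the other $h\in\mathcal S$. By (8),
$$|\delta_{j,h}|\le Ch^{\beta-j},\qquad\Big|\delta_j-\sum_{h\in\mathcal S}\delta_{j,h}\Big|\le C\sigma^{\beta-j}.$$

A monomial in (10) has positive weight. So if it contains $\delta_j$, it contains at least $j$ other factors equal to $\delta_0$, each of size $O(\sigma)$. Replacing the factors by their sums over $\mathcal S$, one at a time, therefore costs $O(\sigma^{\beta-j}\sigma^j)=O(\sigma^\beta)$. Hence
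$$T=\sum_{\mathbf h\in\mathcal S^k}T_{\mathbf h}+O(\sigma^\beta),\qquad T_{\mathbf h}=\int w\prod_l\delta_{j_l,h_l}.$$
In the notation of Lemma A.1, (10) gives $\prod_lh_l^{\beta-j_l}\le Sh_*^{q-1}$. In particular, $|T_{\mathbf h}|\le CS$.

Take $k$ independent folds, each of size $n'\asymp n/\log n$, so that $n'\bar h^A\asymp1$. On fold $l$, average the product of $Y-\hat\eta(X)$ and the kernel of $\delta_{j_l,h_l}(z)$ evaluated at $X$. Call the result $\hat\delta_l(z)$. Then $\hat T_{\mathbf h}=\int w\prod_l\hat\delta_l$ is unbiased for $T_{\mathbf h}$.

The size and support of the kernels give
$$\mathbb E\,\hat\delta_l(z)\hat\delta_l(z')=(1-1/n')\,\delta_{j_l,h_l}(z)\,\delta_{j_l,h_l}(z')+W_l(z,z'),$$
$$|W_l(z,z')|\le C\,h_l^{2(\beta-j_l)}(\bar h/h_l)^A\,\mathbb 1\{\|z-z'\|_\infty\le4h_l\}.$$
Multiply over $l$ and integrate against $w(z)w(z')$. The term with no factor $W_l$ equals $(1-1/n')^kT_{\mathbf h}^2\le T_{\mathbf h}^2$. By (6), the term with the factors $W_l$ for $l\in I\ne\emptyset$ is at most
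$$C\,S^2h_*^{2q-2}\big(\min_{l\in I}h_l\big)^{m+1-q}\prod_{l\in I}(\bar h/h_l)^A.$$
Since $0\le m+1-q\le A$, this bound does not decrease when an index is added to $I$. Taking $I=\{1,\dots,k\}$ gives $\mathrm{Var}(\hat T_{\mathbf h})\le CS^2V$.

Use $\hat T_{\mathbf h}$ if $V\le1$, and use 0 otherwise. The root mean squared error is at most $CS\min(1,V)^{1/2}$, which is at most $C\bar h^e$ by Lemma A.1.

**Step 5: conclusion.** There are $O(\log^{k_0}n)$ pieces, and $\bar h^{\min(e,\beta p')}=(\log n/n)^{r_\nu}$. Adding the estimates to the first term of (9), and summing over the decomposition in Step 1, gives an estimate of $\Psi(B)$ with root mean squared error at most
$$\rho=C(\log n)^{k_0+1}n^{-r_\nu}.$$
This estimate is within $2\rho$ of $\Psi(B)$ with probability at least $\frac34$. Repeat it on $\lceil C\log n\rceil$ disjoint groups of folds and take the median. Hoeffding's inequality and a union bound over at most $(n+1)^{2d}$ sets $B$ finish the proof. ∎

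**Proof for the upper bounds in Theorems 4.3 and 4.4.** Suppose that $|\hat\Psi-\Psi|\le\varepsilon$ on $\mathcal B_\nu$.

For trees, rounding one threshold to the grid changes the policy on a set of volume at most $1/n$. So (3) gives $\mathrm{Reg}_D(\hat\pi)\le2^D(2\varepsilon+1/n)$. For the split, (1) gives $|\hat s-s^*|\le C\varepsilon+1/n$. When $p-\nu\ge2$, apply Proposition 5.1. Its failure event contributes at most $2/n$ to the expectation.

When $p-\nu\le1$, we have $r_\nu=\beta/A$. Under (4), the crossing points of $\hat\eta$ in the direction $x_1$ are uniformly within $C\sigma$ of those of $\eta$. The same then holds for their median and for the volumes $\Psi(B)$, $B\in\mathcal B_0$. ∎

### A.3 Lower bounds

We first give two standard tools. We then construct two priors that the data cannot distinguish, and show that they call for different policies.

**Lemma A.2.** *Fix $\gamma\ge1$. For all large $k$, there are probability measures $\mu_0,\mu_1$ on $[-1,1]$ whose moments of order less than $k$ agree, and for which $|\int u_+^\gamma\,d(\mu_1-\mu_0)|\ge k^{-C}$.*

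*Proof.* Let $E\le1$ be the uniform distance on $[-1,1]$ from $u_+^\gamma$ to the polynomials of degree less than $k$. Let $P$ attain it, and put $q=\lfloor\gamma\rfloor+1$. Markov's polynomial inequality gives $|P^{(q)}|\le2k^{2q}$.

The $q$-th difference of $u_+^\gamma$ on the points $-(q-1)s,\dots,0,s$ equals $s^\gamma$. Hence $s^\gamma\le2^qE+2k^{2q}s^q$. Choosing $s^{q-\gamma}=k^{-2q}/4$ gives $E\ge k^{-C}$.

By the Hahn–Banach and Riesz theorems, some signed measure of total variation 1 annihilates these polynomials and integrates $u_+^\gamma$ to $E$. Double its positive and negative parts. ∎

**Lemma A.3.** *Let $\eta=\eta_0+\sum_{i=1}^Nu_if_i$, where the $f_i$ have disjoint supports and*
$$2n\int\frac{f_i^2}{\eta_0(1-\eta_0)}\le\lambda\le1.$$
*Draw the $u_i\in[-1,1]$ i.i.d. from $\mu_0$ or from $\mu_1$, whose moments of order less than $k$ agree. For a sample of $\mathrm{Poisson}(2n)$ size, the two laws of the data have total variation distance at most $N\sqrt{12/k!}$. If $\mu_0$ is the point mass at 0, their $\chi^2$ divergence is at most $\exp(12N\lambda^k)-1$.*

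*Proof.* The data on different supports are independent. On support $i$, let $\mathcal L_u$ be the likelihood ratio of $u_i=u$ against $u_i=0$. Then $\mathbb E_0\mathcal L_u\mathcal L_{u'}=\exp(\lambda_iuu')$ for some $\lambda_i\le\lambda$. Therefore
$$\mathbb E_0\Big(\int\mathcal L_u\,d(\mu_1-\mu_0)\Big)^2=\sum_{j\ge k}\frac{\lambda_i^j}{j!}\Big(\int u^j\,d(\mu_1-\mu_0)\Big)^2\le\frac{12\lambda^k}{k!}.$$
Total variation is subadditive over products, and $1+\chi^2$ is multiplicative. ∎

Now assume that $m\ge1$ and $p'\ge1$. Write $x=(t,z)$ if $\nu=0$ and $x=(v,t,z)$ if $\nu=1$, with $z\in[0,1]^m$. Let $G(\eta)=\{(t,z):\eta>c\}$, evaluated at $v=\frac12$ if $\nu=1$. For $\tau\in(0,\frac14]$, put
$$\mathcal D=\{t+z_m>1\},\qquad U=\{t\le\tau,\ z_m\ge1-\tau\}.$$

**Lemma A.4.** *Let $\epsilon_0>0$, and let $\Gamma$ be a function of measurable subsets of $[0,1]^{m+1}$ such that*

- *$\Gamma(\mathcal D)=0$ and $|\Gamma(G)-\Gamma(G')|\le|G\triangle G'|$;*
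- *$\Gamma(G)-\Gamma(G')=|G|-|G'|$ whenever $G\triangle G'\subset U$.*

*For sufficiently small $\kappa$, there are priors $Q_0,Q_1$ on $\{\eta\in\mathcal H:|G(\eta)\triangle\mathcal D|\le\epsilon_0\}$ such that, with $\Delta=n^{-r_\nu}(\log n)^{-C}$,*
$$Q_0\{\Gamma(G(\eta))\le-\Delta\}\to1,\qquad Q_1\{\Gamma(G(\eta))\ge\Delta\}\to1.$$
*Moreover, the two error probabilities of any test between these priors, based on $n$ observations, sum to at least $\frac12$.*

*Proof.* **Step 1: the base model.** Let $\varphi_0:\mathbb R\to[0,1]$ be smooth, nonzero and supported in $I=[1-\frac{2\tau}3,1-\frac\tau3]$. Choose a small constant $\theta_0>0$, and then a much smaller constant $\epsilon>0$.

If $p'=m+1$, let $g(s)=1-s$. Otherwise, let $g$ be a smooth function that equals $1-s$ on $[0,1-2\epsilon]$, equals 0 on $[1-\epsilon,1]$, and is everywhere within $2\epsilon$ of $1-s$. For $|\theta|\le\theta_0$, put
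$$\zeta_\theta(z)=g(z_m)-\epsilon\sum_{j<p'}z_j-\theta\varphi_0(z_m),\qquad w=t-\zeta_\theta(z),\qquad G_\theta=\{w>0\}.$$

The constants can be chosen so that $\zeta_\theta\in[\frac\tau4,\frac{3\tau}4]$ when $z_m\in I$, so that $|G_\theta\triangle\mathcal D|\le\epsilon_0/2$, and so that $w$ has slope at least $\epsilon$ in $t,z_1,\dots,z_{p'-1}$. Changing $\theta$ changes $G_\theta$ only inside $U$. Hence
$$\Gamma(G_\theta)=\Gamma(G_0)+\theta\int\varphi_0,\qquad|\Gamma(G_0)|\le(d+2)\epsilon\le\frac{\theta_0}2\int\varphi_0.\tag{11}$$

Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[-\frac14,\frac14]$ and supported in $(-\frac12,\frac12)$. Put $\phi_h=\varphi(w/h)\,\varphi((v-\frac12)/h)$. Here and below, factors and terms involving $v$ are omitted when $\nu=0$. All our models have the form
$$\eta=c+a\Big\{(v-\tfrac12)+w+\iota\,w_+^\beta+h^\beta\phi_h\sum_{i=1}^Nu_ib_i\Big\},\qquad\iota\in\{0,1\},\tag{12}$$
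where $|u_i|\le1$, $h\to0$, and the $b_i$ have disjoint supports.

In each construction below, the derivatives of order $j$ of the last term are $O(h^{\beta-j})$. That term therefore has a bounded Hölder norm and a gradient tending to zero. The function $w_+^\beta$ is also $\beta$-Hölder. So, for a small constant $a>0$ and $\kappa\le a\epsilon/2$, we have $\eta\in\mathcal H$ and $\frac c2\le\eta\le\frac{1+c}2$.

The set $G(\eta)$ differs from $G_\theta$ only inside $U$, and only on a set of volume $o(1)$. Put $\Xi=|G(\eta)|-|G_\theta|$. We compute $\Xi$ in the volume-preserving coordinates $(w,z)$, in which it does not depend on $\theta$. The boundary lies at $|w|=O(h^\beta)=o(h)$, where $\phi_h=1$.

**Step 2: four constructions.** We take $\iota=0$ except in (iii). Write $|\mathbb E_1\Xi-\mathbb E_0\Xi|$ for the gap between the two priors.

**(i) The first term.** Take $h=n^{-1/(2\beta+1+\nu)}$, $N=1$ and $b_1=\varphi_0(z_m)$. Let $u_1=0$ under one prior and $u_1=1$ under the other. The perturbation has support of volume at most $h^{1+\nu}$, so Lemma A.3 applies with $k=1$ and $\lambda\le Ca^2$. The gap is $h^\beta\int\varphi_0$.

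**(ii) The second term.** Take $h=n^{-2/(2A-m)}$. Place $N\asymp h^{-m}$ disjoint cubes of side $h$, with centers $z^i$, in $\{z_m\in I\}$. Let $\psi$ be smooth, odd, nonzero and supported in $(-\frac12,\frac12)^m$, and put
$$b_i=(1+w/h)\,\psi((z-z^i)/h).$$
Let $u_i=0$ under one prior and let $u_i$ be a uniform sign under the other. Lemma A.3 applies with $k=2$ and $N\lambda^2\le Ca^4n^2h^{2A-m}=Ca^4$.

With $\xi=u_ih^\beta\psi$, the boundary is at $w=-\xi/(1+\xi/h)$. Since $\psi$ is odd, for either sign cube $i$ contributes
$$\int\frac{\xi}{1+\xi/h}\,dz=-\int\frac{\xi^2/h}{1-\xi^2/h^2}\,dz\asymp-h^{2\beta-1+m}$$
to $\Xi$. So $\Xi$ is deterministic under each prior, and the gap has order $h^{2\beta-1}$.

**(iii) The third term, from roughness.** Take $\iota=1$ and $h=n^{-1/A}$. Place cubes as in (ii), and put $b_i=-\psi((z-z^i)/h)$, now with a nonnegative bump $\psi$. With $\xi=u_ih^\beta\psi$, the boundary solves $w+w_+^\beta=\xi$. Hence $w=\xi-\xi_+^\beta+O(|\xi|^{2\beta-1})$, and cube $i$ contributes
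$$-h^{m+\beta}u_i\int\psi+h^{m+\beta^2}(u_i)_+^\beta\int\psi^\beta+O\big(h^{m+\beta(2\beta-1)}\big).$$

Use the priors of Lemma A.2 with $\gamma=\beta$ and $k=\lceil\log n\rceil$. In Lemma A.3 we have $\lambda\le Ca^2\le1$ and $N\sqrt{12/k!}\to0$. The linear terms have equal means. The last term is polynomially smaller than the second, because $\beta>1$. So the gap is at least $h^{\beta^2}(\log n)^{-C}$.

The standard deviation of $\Xi$ is $O(h^{\beta+m/2})$, and
$$\frac{\beta+m/2}{A}-\frac{\beta}{A-m}=\frac{m(d-m)}{2A(A-m)}>0.$$
So the standard deviation is polynomially smaller than $n^{-r_\nu}$.

**(iv) The third term, from a corner.** Suppose that $p'\le m$, and take $h=n^{-1/A}$. On $\{z_m\ge1-\epsilon\}$ we have $w=t+\epsilon\sum_{j<p'}z_j\ge0$. In this region, place $N\asymp h^{-(m+1-p')}$ disjoint cubes of side $h$ in the coordinates $y=(z_{p'},\dots,z_m)$, with centers $y^i$. Put $b_i=-\psi((y-y^i)/h)$ with a nonnegative bump $\psi$. Each perturbation has support of volume $O(h^d)$, so again $\lambda\le Ca^2\le1$.

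For fixed $y$, put $\xi=u_ih^\beta\psi$. The set removed from $G_\theta$ is the simplex $\{w\le\xi\}$, whose volume is $\xi_+^{p'}/(p'!\,\epsilon^{p'-1})$. So cube $i$ contributes a nonzero constant times $h^{m+1-p'+\beta p'}(u_i)_+^{p'}$.

Use Lemma A.2 with $\gamma=p'$ and $k=\lceil\log n\rceil$. The total variation distance again tends to zero, and the gap is at least $h^{\beta p'}(\log n)^{-C}$. The standard deviation of $\Xi$ is $O(N^{-1/2}h^{\beta p'})$, which is polynomially smaller than the gap.

If $p'=m+1$, then $\beta p'/A\ge\beta/(2\beta+1+\nu)$, so (iv) is not needed.

**Step 3: centering.** Choose a construction whose exponent is $r_\nu$, and let $Q_1$ be the prior with the larger mean of $\Xi$. We have $\Gamma(G(\eta))=\Gamma(G_\theta)+\Xi$. Since $\Xi=o(1)$, (11) lets us choose $\theta$ so that the two means of $\Gamma(G(\eta))$ are opposite. Chebyshev's inequality gives the stated separation.

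For small $a$, Lemma A.3 bounds the total variation distance by $\frac14$ in the Poisson experiment. A $\mathrm{Poisson}(2n)$ sample contains at least $n$ observations with probability tending to one. This gives the claim about tests. ∎

**Proof for the lower bound in Theorem 4.4.** The class for $p=2$ is contained in the class for $p=1$, and $r_1$ is the same for both. So assume that $p\ge2$. Monotonicity in $x_2$ then makes $H$ Lipschitz with constant $L/\kappa$.

If $d\ge3$, apply Lemma A.4 with $\nu=1$ and $\Gamma(G)=|G|-\frac12$. Then $\Gamma(G(\eta))=H(\frac12)-\frac12$.

If $d=2$, then $r_1=\beta/(2\beta+2)$ and there is no coordinate $z$. Construction (i), with $\varphi_0=1$ and $w=t-\frac12-h^\beta/2$, directly gives $H(\frac12)-\frac12=\pm h^\beta/2$.

By (1), $H(\frac12)\ge\frac12+\Delta$ implies $s^*\le\frac12-\kappa\Delta/L$. Likewise, $H(\frac12)\le\frac12-\Delta$ implies $s^*\ge\frac12+\kappa\Delta/L$. Applying the testing bound to $\mathbb 1\{\hat s<\frac12\}$ shows that the worst-case expected error is at least a constant times $\Delta$. ∎

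For trees, we must also rule out a compromise policy that is nearly optimal under both priors. From now on $\nu=0$, so $\mathcal D=\{x_1+x_d>1\}$. We identify a tree with the set it targets.

**Lemma A.5.** *Let $M=2^D$ and $\tau=1/(2M)$. The minimum of $|\pi\triangle\mathcal D|$ over $\Pi_D$ is $1/(2M)$. It is attained by a tree equal to 1 on $U$ and by a tree equal to 0 on $U$. Every tree with $|\pi\triangle\mathcal D|<1/(2M)+1/(8M^2)$ is constant on $U$.*

*Proof.* Fix $x_2,\dots,x_{d-1}$. The leaves partition the remaining square into rectangles. They cut the diagonal $x_1+x_d=1$ into segments of horizontal lengths $l_i$, with $\sum_il_i=1$. Each leaf contains the square that has its segment as a diagonal, and it misclassifies half of that square. So the error in this section is at least $\frac12\sum_il_i^2$.

Suppose that some split uses one of $x_2,\dots,x_{d-1}$. Then every section meets at most $M-1$ leaves. The error is at least $1/(2(M-1))$, which exceeds $1/(2M)+1/(8M^2)$.

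Otherwise, all sections are identical. Padding the $l_i$ with zeros, the error is at least
$$\frac1{2M}+\frac12\sum_{i=1}^M\Big(l_i-\frac1M\Big)^2.$$
Under the stated bound, every $l_i$ exceeds $\tau$. The leaf whose segment starts at $(x_1,x_d)=(0,1)$ then contains $U$.

For attainment, use $D-1$ levels to cut $x_1$ into $M/2$ equal strips. Split each strip on $x_d$ where the diagonal meets its midline, and target the upper part. This tree has error $1/(2M)$ and equals 1 on $U$. Exchanging $x_1$ and $x_d$ gives a tree with the same error that equals 0 on $U$. ∎

**Proof for the lower bound in Theorem 4.3.** Put $\epsilon_0=1/(32M^2)$ and
$$R_j(G)=\inf\{|\pi\triangle G|:\pi\in\Pi_D,\ \pi=j\text{ on }U\},\qquad\Gamma=\tfrac12(R_0-R_1).$$
By Lemma A.5, $\Gamma(\mathcal D)=0$. Each $R_j$ is 1-Lipschitz for the symmetric difference. A change of $G$ inside $U$ adds the change in volume to $R_0$ and subtracts it from $R_1$. So $\Gamma$ satisfies the conditions of Lemma A.4.

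Suppose that $|G(\eta)\triangle\mathcal D|\le\epsilon_0$. Lemma A.5 and the definition of $\Gamma$ give
$$\mathrm{Reg}_D(\pi)\ \ge\ \begin{cases}2\epsilon_0&\text{if }\pi\text{ is not constant on }U,\\ 2\Gamma(G(\eta))&\text{if }\pi=0\text{ on }U,\\ -2\Gamma(G(\eta))&\text{if }\pi=1\text{ on }U.\end{cases}\tag{13}$$
Given any procedure $\hat\pi$, consider the test that selects $Q_1$ exactly when $\hat\pi=1$ on $U$. Outside prior events of probability $o(1)$, each error of this test costs regret at least $2\Delta$. By Lemma A.4, the worst-case expected regret is at least $(\frac12-o(1))\Delta$. ∎

**Proof for Proposition 4.7.** Use the same $\Gamma$, and let $\eta_\theta=c+a(t-\zeta_\theta(z))$ with $a\le1$. By (11), some $\theta$ with $|\theta|\le\theta_0/2$ has $\Gamma(G_\theta)=0$. Take $\hat\eta=\eta_\theta$. Both functions $\eta_{\theta\pm\sigma}$ are within $\sigma$ of $\hat\eta$, and their values of $\Gamma$ are $\pm\sigma\int\varphi_0$. By (13), the tree $T(\hat\eta)$ has regret at least $2\min(\epsilon_0,\sigma\int\varphi_0)$ under one of them. ∎
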